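# GENERALIZED SPLINES WITH UNKNOWN DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve is sampled at $N$ equally spaced times in white Gaussian noise of known variance $\sigma^2$. We show that one estimator is, for every curve and every $m\le N/2$, as accurate at the sample times as the best generalized smoothing spline produced by any linear control system of dimension $m$, up to an additive term $C\sigma^2m\log(eN/m)/N$ in the mean square error. The leading constant is one. Nothing is assumed about the size of the curve or the stability of the system, and the system may switch. For $2\le m\le c_0N$ the order of the additive term cannot be improved. A randomized estimator, computed in a polynomial expected number of real arithmetic operations, satisfies the same bound with $\log^2N$ in place of $\log(eN/m)$. Applications to Kalman smoothing and to Pinsker's bound are given.

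**Mathematics Subject Classification.** 93E14, 62G08, 41A15.

**Keywords and phrases.** Smoothing splines, linear systems, oracle inequalities, adaptive filtering.

## 1. Introduction

Suppose that we observe
$$Y_j=f(t_j)+\epsilon_j,\qquad j=0,\dots,N-1,$$
where the times $t_j\in[0,T]$ are equally spaced, the $\epsilon_j$ are independent $N(0,\sigma^2)$ variables, and $\sigma$ is known. We identify $f$ with its vector of samples, which may be any element of $\mathbb R^N$. A generalized smoothing spline [17] estimates $f$ by steering the output of a linear system
$$\dot x=Ax+bu,\qquad y=cx,\qquad x\in\mathbb R^m,\tag{1.1}$$
close to the data at a small cost in control energy.

Egerstedt and Martin [7] showed that such a spline filters out the noise as $N\to\infty$ when the system and the smoothing parameter are fixed. They examined the speed of convergence numerically, once for a double integrator and once for a system with two stable poles. This raises the question of which system should be used. The answer depends on the unknown curve, and it matters: a large, fast sinusoid is estimated at a parametric rate by the right oscillator, while a cubic spline can do little better than return the data. In this paper we determine the price of not knowing the best system.

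We need three definitions.

**Definition 1.1.** Given $v\in\mathbb R^N$ and $\lambda>0$, minimize
$$\frac1N\sum_j(y(t_j)-v_j)^2+\lambda\int_0^T|u(t)|^2\,\mathrm dt+q(x(0),x(T))$$
over $u$ and $x(0)$, subject to (1.1). Here $q$ is a nonnegative quadratic function, and $(x(0),x(T))$ may be subject to feasible affine constraints. The map $S(v)=(y(t_j))_j$ is a *generalized spline of dimension $m$*.

We also allow $[0,T]$ to be cut into pieces, each with its own $(A,b,c,\lambda)$. Then $q$ and the constraints may involve the end states of all the pieces, and $m$ is the sum of the state dimensions.

The input may be a vector, and we assume neither controllability, observability nor stability. The splines of [7] have one piece, $q=0$ and $x(0)=0$.

**Definition 1.2.** An affine map $S:\mathbb R^N\to\mathbb R^N$ has *order at most $n$* if $\{0,\dots,N-1\}$ can be partitioned into intervals $I$, with integers $n_I\ge1$ and $\sum_I n_I\le n$, so that the following holds. For each $I$ there are real polynomials $a$ and $d\ne0$, of degree at most $n_I$, such that
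$$\sum_{i=0}^{n_I}d_i\,(v-S(v))_{j+i}=\sum_{i=0}^{n_I}a_iv_{j+i}\tag{1.2}$$
for all $v$ and all $j$ with $j,j+n_I\in I$.

We will see that a spline of dimension $m$ has order at most $2m$. Moving averages and recursive filters, causal or not, also satisfy equations of the form (1.2).

**Definition 1.3.** With $\|\cdot\|$ the Euclidean norm,
$$R(S,f)=\mathbb E\|S(Y)-f\|^2,\qquad R_n(f)=\inf\{R(S,f):S\text{ has order at most }n\}.$$

Thus $R_n(f)$ is the risk of an oracle that sees $f$ before choosing the dynamics, the smoothing parameters, the boundary conditions and the switching times. Our main result, Theorem 5.1, gives two estimators such that, for all $f$ and all $1\le n\le N$,
$$\mathbb E\|f^{\rm opt}-f\|^2\le R_n(f)+C\sigma^2n\log(eN/n),\tag{1.3}$$
$$\mathbb E\|f^{\rm pol}-f\|^2\le R_n(f)+C\sigma^2n\log^2(eN).\tag{1.4}$$
The remainder in (1.3) is of optimal order for $2\le n\le c_0N$. The second estimator is randomized and takes a polynomial expected number of real arithmetic operations. Neither estimator is itself a spline. Throughout, $C,C_i,c_i$ are positive absolute constants.

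For a single system the choice of $\lambda$ is classical [19]. Bellec and Yang [2] showed that it costs only $O(\sigma^2)$, and that choosing among finitely many penalties adds the logarithm of their number. Bellec [1] treats arbitrary finite lists of affine estimators of bounded norm. No finite list suffices here, since the only matrix that reproduces the sinusoids of infinitely many frequencies is the identity. Beran and Dümbgen [3] treat infinite families of smoothers that are diagonal in a fixed basis, with a remainder that grows as a power of $N$.

Adaptation to an unknown differential or difference equation was developed by Nemirovski and his collaborators [8–10]. In their oracle inequalities the remainder grows with a norm of the competing filter that measures its degrees of freedom. For a cubic spline the degrees of freedom are typically a power of $N$, although the order is four. The closest result is that of Ostrovskii [14]. He estimates solutions of an unknown homogeneous recurrence of order $n$ in polynomial time, with squared error $O(\sigma^2n\log N\log^2(en)\log(eN/n))$. Such signals have $R_n(f)\le\sigma^2n$, so for real signals (1.4) improves this bound as a special case. Logarithmic regret is also known for causal filtering of bounded signals against finite impulse responses [12], and for prediction against the Kalman filter of a system that generates the data [18]. Our estimators are not causal.

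In Section 2 we reduce a smoother of order $n$ to a diagonal form. In Section 3 we show how to compete with families of such forms, which leads to (1.3). Section 4 contains the main construction behind (1.4), a prefilter that removes arbitrarily large modes without identifying them. The main result is proved in Section 5, and Section 6 gives examples.

## 2. Basic results

In the proofs we take $\sigma=1$. For the upper bounds we may assume that $N$ exceeds an absolute constant, since otherwise the estimator $Y$ will do.

**Lemma 2.1.** *A generalized spline of dimension $m$ has order at most $2m$.*

*Proof.* Apart from the energy, the problem involves $u$ only through finitely many linear functionals. It therefore reduces to a finite dimensional convex quadratic problem. The cost is strictly convex in the samples of the output, so $S(v)$ is unique and affine in $v$.

Fix a piece, and put $\delta=t_{j+1}-t_j$ and $x_j=x(t_j)$. By the Lagrange multiplier rule, $u(t)=b^Te^{A^T(t_{j+1}-t)}z_{j+1}$ between consecutive sample times of the piece, where
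$$z_j=e^{A^T\delta}z_{j+1}+\frac{c^T(v_j-cx_j)}{\lambda N},\qquad x_{j+1}=e^{A\delta}x_j+\Big(\int_0^\delta e^{At}bb^Te^{A^Tt}\,\mathrm dt\Big)z_{j+1}.$$
Since $e^{A\delta}$ is invertible, this is a time invariant recursion with state $(x_j,z_j)$, input $v_j$ and output $cx_j$. Let $d$ be its characteristic polynomial. The Cayley–Hamilton theorem gives (1.2), with $\deg(d-a)<\deg d=2m$. □

We next fix our Fourier notation. Relabel an interval $I$ as $\{0,\dots,|I|-1\}$, and let $\Omega_I$ be the set of multiples of $2\pi/|I|$ modulo $2\pi$. On $I$ we write
$$\hat v(\omega)=|I|^{-1/2}\sum_{j\in I}v_je^{-\mathrm ij\omega},\qquad\omega\in\Omega_I.$$
For a trigonometric polynomial $P(\omega)=\sum_j P_je^{\mathrm ij\omega}$ put $(P\star v)_j=\sum_iP_iv_{j+i}$, with indices modulo $|I|$. Then $\widehat{P\star v}=P\hat v$. Ordinary polynomials such as $a$ and $d$ are evaluated at $e^{\mathrm i\omega}$.

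A *rule* is a real affine map $\theta$ with linear part $\mathrm{Id}-K$, where the operator norm satisfies $\|K\|\le3$. A *rational rule of order $n$* is specified by a partition, integers $n_I\ge1$ with sum $n$, and real polynomials $a,d,p$ of degree at most $n_I$ for each $I$. On $I$ it is given by
$$\widehat{\theta(v)}=(1-\kappa)\hat v+r,\qquad(\kappa,r)=\begin{cases}(a/d,\ p/d)&|a|<2|d|,\\(0,0)&\text{otherwise.}\end{cases}\tag{2.1}$$

**Lemma 2.2.** *Let $S$ be as in Definition 1.2, and put $g=f-S(f)$. For each $I$ there is a real polynomial $p$ of degree at most $n_I$ such that*
$$a\hat f-d\hat g=p\quad\text{on }\Omega_I.\tag{2.2}$$
*The corresponding rational rule $\theta$ satisfies*
$$R(\theta,f)\le\|g\|^2+\sum_I\sum_{\omega\in\Omega_I}|1-\kappa(\omega)|^2\le R(S,f)+19n.\tag{2.3}$$

*Proof.* By (1.2), $a\star f-d\star g$ is supported on the last $n_I$ indices of $I$. This gives (2.2). At each frequency the bias of $\theta$ is therefore $-\hat g$ or zero, which proves the first inequality.

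Let $W$ be the linear part of $S$, and $W_I$ its diagonal block on $I$. Then
$$R(S,f)\ge\|g\|^2+\sum_I\|W_I\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The argument for (2.2) shows that $d\,\widehat{W_Iv}-(d-a)\hat v$ lies in a fixed space of dimension at most $n_I$. Put $\mu=1-a/d$, with $\mu=0$ at the at most $n_I$ zeros of $d$. In the Fourier basis, $W_I$ differs from $\operatorname{diag}\mu$ by a matrix of rank at most $2n_I$. Weyl's inequality for singular values gives
$$\|W_I\|_F^2\ge\sum_\omega\min(|\mu|^2,9)-18n_I.$$
Finally, $|1-\kappa|^2\le\min(|\mu|^2,9)$ except at the zeros of $d$, where $|1-\kappa|=1$. □

## 3. The effect of the noise

For a matrix $M$ with $\|M\|\le6$ and a vector $e$, put
$$L=2\langle\epsilon,M\epsilon+e\rangle-2\operatorname{tr}M,\qquad F(M,e)=L-\tfrac12\|M\epsilon+e\|^2.$$
Fix a reference rule $\theta^\circ$. For every rule $\theta$ we have $\theta(Y)-\theta^\circ(Y)=M\epsilon+e$, where $M=K^\circ-K$ and $e=\theta(f)-\theta^\circ(f)$. We write $F(\theta)$ for the resulting value of $F$.

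We combine rules by $Q$-aggregation. The inequality in the next lemma is essentially Proposition 3.2 of [1], and greedy computation of the aggregate goes back to [6]. We include a proof because our families are infinite.

Let $\Theta$ be a family of rules with a penalty $\operatorname{pen}\ge0$. Assume that it contains the identity, with penalty at most $CN$. For a finitely supported probability $\nu$ on $\Theta$ define
$$f_\nu=\int\theta(Y)\,\mathrm d\nu,\qquad U(\theta)=\|\theta(Y)-Y\|^2-2\operatorname{tr}K+\operatorname{pen}(\theta),$$
$$U_\nu(\theta)=U(\theta)-\tfrac12\|\theta(Y)-f_\nu\|^2,\qquad J(\nu)=\int U_\nu\,\mathrm d\nu.$$
Start with the point mass at the identity. At each step find $\theta$ with $U_\nu(\theta)\le\inf U_\nu+1$. If $U_\nu(\theta)\ge J(\nu)-1$, stop and return $f_\nu$. Otherwise replace $\nu$ by $(1-s)\nu+s\delta_\theta$, where $s\in[0,1]$ minimizes $J$. In our applications the penalty takes finitely many values, and measurable choices can be made from countable dense subsets of its level sets.

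**Lemma 3.1.** *The procedure stops after $O(N^2)$ steps. For every $\theta^\circ\in\Theta$ its output satisfies*
$$\|f_\nu-f\|^2\le\|\theta^\circ(Y)-f\|^2+\operatorname{pen}(\theta^\circ)+2+\sup_{\theta\in\Theta}\big(F(\theta)-\operatorname{pen}(\theta)\big).$$

*Proof.* We have $J(\nu)\ge\|f_\nu-Y\|^2-6N$ and
$$J((1-s)\nu+s\delta_\theta)=(1-s)J(\nu)+sU_\nu(\theta)+\tfrac12s^2\|\theta(Y)-f_\nu\|^2.$$
Since $J$ starts below $CN$ and decreases, $\|f_\nu-Y\|^2=O(N)$. At a step that does not stop we have $U_\nu(\theta)\le CN$. Together with
$$\|\theta(Y)-f_\nu\|^2\le\tfrac32\|\theta(Y)-Y\|^2+3\|f_\nu-Y\|^2,$$
this gives $\|\theta(Y)-f_\nu\|^2=O(N)$. Each such step therefore lowers $J$ by at least $1/(CN)$, and there are $O(N^2)$ of them.

Let $v_\nu=\int\|\theta(Y)-f_\nu\|^2\,\mathrm d\nu$. Expanding squares gives
$$\|f_\nu-f\|^2-\|\theta^\circ(Y)-f\|^2=\int\big(U-U(\theta^\circ)+L-\operatorname{pen}\big)\,\mathrm d\nu+\operatorname{pen}(\theta^\circ)-v_\nu.$$
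On stopping, $J(\nu)\le U_\nu(\theta^\circ)+2$. Substitute this inequality and use
$$v_\nu+\|f_\nu-\theta^\circ(Y)\|^2=\int\|\theta(Y)-\theta^\circ(Y)\|^2\,\mathrm d\nu.\qquad\square$$

It remains to bound the supremum. Diagonalizing the symmetric part of a matrix $B$ with $\|B\|\le1/4$ gives the standard estimate
$$\log\mathbb E\exp\big(\epsilon^TB\epsilon-\operatorname{tr}B+\langle v,\epsilon\rangle\big)\le2\|B\|_F^2+\|v\|^2.\tag{3.1}$$
Put $V=\|M\|_F^2+\|e\|^2$ and $D=\|M\epsilon+e\|^2-V$, so that $F=L-D/2-V/2$. By (3.1), for $|s|$ below an absolute constant,
$$\log\mathbb E\exp(sL)\le Cs^2V,\qquad\log\mathbb E\exp(sD)\le Cs^2V.\tag{3.2}$$
The Cauchy–Schwarz inequality then gives, as in [1],
$$\mathbb E\exp(sF(M,e))\le1\qquad(0\le s\le c_1).\tag{3.3}$$

**Lemma 3.2.** *Give each rational rule of order $n\le N$ the penalty $C_1n\log(eN/n)$, with $C_1$ large enough. Then, for every $f$ and every reference rule,*
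$$\mathbb E\sup_\theta\big(F(\theta)-\operatorname{pen}(\theta)\big)\le0.$$

*Proof.* Fix $n$, the partition and the integers $n_I$. For given $n$ there are at most $(2eN/n)^n$ choices. We use the Fourier coordinates of this partition, and index all $N$ of them by $\omega$. With $\eta=K^\circ\epsilon$ we have
$$F(\theta)=\sum_\omega F_\omega(\kappa,\hat e)-2\operatorname{tr}K^\circ,$$
where
$$F_\omega=2\operatorname{Re}(\overline{\hat\epsilon}\,\Delta)+2\operatorname{Re}\kappa-\tfrac12|\Delta|^2,\qquad\Delta=\hat\eta-\kappa\hat\epsilon+\hat e.$$
Put $Z_\omega=1+|\hat\epsilon|^2+|\hat\eta|^2$ and $\Lambda=C_2N/n$. On the set $|\kappa|\le2$, $|\hat e|\le\Lambda$, the function $F_\omega$ has Lipschitz constant at most $C\Lambda Z_\omega$. For $|\kappa|\le2$ and arbitrary $\hat e$,
$$F_\omega(\kappa,\hat e)-F_\omega(0,0)\le CZ_\omega-|\hat e|^2/8.$$

Classify the rules by recording, at each $\omega$, whether $|a|<2|d|$ and whether $|\hat e|\le\Lambda$. When both hold, record also the squares containing $\kappa$ and $\hat e$ in a grid of mesh $\Lambda^{-2}$. With $h=f-\theta^\circ(f)$, we have $\hat e=\hat h-(a\hat f-p)/d$ where $|a|<2|d|$, and $\hat e=\hat h$ elsewhere. After multiplication by $|d|^2$, the class is determined by the signs of at most $CN\Lambda^3$ quadratic polynomials in the at most $6n$ real coefficients of the rule.

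Warren's theorem [20], in the form of [16], states that $w\ge q$ polynomials of degree at most two in $q$ real variables have at most $(16ew/q)^q$ sign patterns in $\{-,0,+\}^w$. Hence there are at most $(CN/n)^{24n}$ classes. This count does not depend on the size of $f$.

Choose one rule in each class, and replace its $(\kappa,\hat e)$ by $(0,0)$ wherever $|\hat e|>\Lambda$. This preserves conjugate symmetry and gives a nonrandom real pair $(M',e')$ with $\|M'\|\le6$. The two bounds on $F_\omega$ imply
$$\sup_\theta F(\theta)\le\max F(M',e')+\frac C\Lambda\sum_\omega Z_\omega+\sum_\omega\big(CZ_\omega-\Lambda^2/8\big)_+.\tag{3.4}$$

We bound the exponential moments of the three terms at a small absolute exponent $s$. By (3.3), the first is at most the number of classes. For a set $E$ of coordinates, $\sum_E(Z_\omega-1)$ is a positive semidefinite quadratic form in $\epsilon$, with norm at most $10$ and trace at most $10|E|$. By (3.1),
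$$\mathbb E\exp\Big(s'\sum_EZ_\omega\Big)\le\exp(Cs'|E|)\qquad(0\le s'\le1/40).$$
The second moment is therefore at most $\exp(Cn)$. For large $C_2$ the third is at most
$$\sum_E\exp\big(s|E|(C-\Lambda^2/8)\big)\le(1+n/N)^N\le\exp(n).$$
Hölder's inequality and a sum over partitions show that the supremum over all rules of order $n$ satisfies
$$\mathbb E\exp\big(\tfrac s3\sup F\big)\le\exp\big(Cn\log(eN/n)\big).$$
Subtract the penalty, sum over $n$, and apply Jensen's inequality. □

For the second estimator we need a bound on linear families.

**Lemma 3.3.** *Let $\mathcal L$ be a linear space of pairs $(M,e)$, of dimension $q\ge1$, and let $x\ge0$. With probability at least $1-\exp(-x)$, we have $F\le C(q+x)$ at all points of $\mathcal L$ with $\|M\|\le6$.*

*Proof.* Put $B=C_3(q+x)$, and let $\mathcal K\subset\mathcal L$ be the symmetric convex body on which $V\le B$ and $\|M\|\le6$. In its own norm, $\mathcal K$ has a $1/8$-net of at most $17^q$ points. By (3.2), for large $C_3$, both $|L|$ and $|D|$ are at most $B/8$ on the net with the required probability.

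The function $L$ is linear and $D$ is a quadratic form. By polarization, $D$ differs from its value at a nearest net point by at most $\frac12\sup_{\mathcal K}|D|$. It follows that $|L|,|D|\le B/4$ on $\mathcal K$. A point with $\|M\|\le6$ belongs to $s\mathcal K$, where $s=\max(1,\sqrt{V/B})$. At that point
$$F\le sB/4+s^2B/8-V/2\le B.\qquad\square$$

## 4. The data is prefiltered

Minimization over rational rules is not a convex problem. We would like to replace $\kappa$ and $r$ in (2.1) by piecewise polynomials in $\omega$. The obstacle is that $r$ can be arbitrarily large, so the degree needed would depend on $f$. We now construct a nonlinear map $\rho$ which removes this obstacle for all systems at once.

Fix an interval $I$, and put
$$I[s]=\{j:s\le j<|I|-s\},\qquad k=\lceil20\log_2N\rceil.$$
We will repeatedly use the following fact. If $P$ has degree at most $s'$, then the values of $P\star x$ on $I[s+s']$ depend only on the values of $x$ on $I[s]$.

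For $\ell=1,2,4,\dots$ define
$$\beta_\ell(\omega)=\frac1{2\ell+1}\sum_{|j|\le\ell}e^{\mathrm ij\omega},\qquad w_\ell=\beta_\ell^k\star\mathbf 1_{I[3k\ell]},\qquad\chi_\ell=w_\ell-w_{2\ell}.$$
The window $w_\ell$ takes values in $[0,1]$, is supported in $I[2k\ell]$, and equals one on $I[4k\ell]$. Hence $|\chi_\ell|\le1$, and $\chi_\ell$ is supported in $I[2k\ell]\setminus I[8k\ell]$. Since $|\beta_\ell|\le1/2$ for $\pi/\ell\le|\omega|\le\pi$, at these frequencies we have
$$|\hat\chi_\ell|\le2^{-k}\big(|\hat{\mathbf 1}_{I[3k\ell]}|+|\hat{\mathbf 1}_{I[6k\ell]}|\big).\tag{4.1}$$
Only the $O(\log N)$ scales with $I[3k\ell]\ne\emptyset$ will be used.

Given $x\in\mathbb R^I$, let $H=(x_{i+j})$ be the Hankel matrix with $0\le i<\ell$ and $0\le j\le|I|-\ell$. Put $h_\omega=\ell^{-1/2}(e^{-\mathrm ij\omega})_{0\le j<\ell}$ and
$$\Pi=(\mathrm{Id}+N^{-24}HH^T)^{-1},\qquad\varphi_\ell(\omega)=h_\omega^*\Pi h_\omega,\qquad\psi_\ell=1-(1-\varphi_\ell)^k.$$
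Both $\varphi_\ell$ and $\psi_\ell$ are even trigonometric polynomials with values in $[0,1]$. The prefilter is
$$\rho(x)=\sum_\ell\chi_\ell\cdot(\psi_\ell\star x).$$

The function $\varphi_\ell$ is a regularized reciprocal of Capon's spectral estimate [5]. In the analysis we take powers of filters and commute a data dependent filter with an ideal one, as Juditsky and Nemirovski do [10]. Our ideal filter is built from a Christoffel function, an idea used for homogeneous recurrences in [14].

**Lemma 4.1.** *For every $x$, the vector $v_\ell=\mathbf 1_{I[k\ell]}\cdot(\psi_\ell\star x)$ has norm at most $N^{13}$. In particular, $\|\rho(x)\|\le N^{14}$.*

*Proof.* For $j\in I[\ell]$ we have
$$(\varphi_\ell\star x)_j=\frac1\ell\sum_{i<\ell}(\Pi H)_{i,j-i},$$
and $\|\Pi H\|\le N^{12}$. Also $\psi_\ell=\varphi_\ell\sum_{i<k}(1-\varphi_\ell)^i$, where the sum is bounded by $k$ and has degree at most $(k-1)\ell$. Thus $\|v_\ell\|\le k\sqrt N\,N^{12}\le N^{13}$. □

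**Theorem 4.2.** *Let $n\ge1$, and let $0\le P\le Q$ be even trigonometric polynomials of degree at most $n$, with $Q\not\equiv0$. Suppose that $x,u\in\mathbb R^I$ satisfy*
$$P\star x=Q\star u\ \text{ on }I[n],\qquad\|u\|\le N^{11}.\tag{4.2}$$
*Let $G$ be a subset of the circle with at most $2n$ boundary points, on which $Q>0$ and $1-P/Q\le N^{-18}$. Then there is a piecewise polynomial $s$ on $(0,\pi)$, with at most $Cn\log N$ pieces and degree at most $24k$, such that*
$$|\widehat{\rho(x)}-\hat u-s|\le N^{-3}\quad\text{on }G\cap\Omega_I\cap(0,\pi).$$

*Proof.* Put $e_\ell=\chi_\ell\cdot(v_\ell-u)$. Then $\|e_\ell\|\le2N^{13}$ and
$$\rho(x)-u=\sum_\ell e_\ell-(1-w_1)u.\tag{4.3}$$
We claim that, for each $\ell$,
$$|\hat e_\ell|\le N^{-4}\quad\text{on }G\cap\Omega_I,\text{ outside at most }Cn\text{ arcs of length }1/\ell.\tag{4.4}$$
For $\ell\le2n$ the arcs can cover the whole circle. So let $\ell>2n$, and drop the subscript from $\varphi,\psi,v$.

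*Step 1: an ideal filter.* Identify $\mathbb C^\ell$ with the polynomials having frequencies $0,\dots,\ell-1$, normed in $L_2(\mathrm d\omega/2\pi)$. Let $\mathcal V$ be the subspace of products $Qq$, where $q$ has frequencies $n,\dots,\ell-1-n$. It has codimension $2n$. For an orthonormal basis $(Qq_i)$ of $\mathcal V$ put
$$\gamma=\frac1\ell\sum_i|Qq_i|^2,\qquad\Gamma=1-(1-\gamma)^k,\qquad\Phi=P\,\Gamma/Q.$$
Then $1-\gamma(\omega)=\operatorname{dist}(h_\omega,\mathcal V)^2$. Moreover, $\Gamma/Q$ is a trigonometric polynomial of degree at most $k\ell-n$, and $0\le\Phi\le\Gamma\le1$.

Applying $\Gamma/Q$ to (4.2) gives $\Phi\star x=\Gamma\star u$ on $I[k\ell]$. Since filters commute, $\Phi\star v=(\Gamma\psi)\star u$ on $I[2k\ell]$. Therefore
$$e_\ell=\chi_\ell\cdot z,\qquad z=(1-\Phi)\star v-(1-\Gamma\psi)\star u.\tag{4.5}$$
The filters in (4.5) act only on $v$ and $u$, whose norms are bounded independently of $x$.

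*Step 2: regular frequencies.* Call $\omega$ regular if $1-\gamma(\omega)\le1/16$ and its distance from the complement of $G$ is at least $100/\ell$. We show that $\varphi(\omega)\ge1/2$ at every regular frequency.

Let $Qq$ be the projection of $h_\omega$ on $\mathcal V$, so that $\|h_\omega-Qq\|\le1/4$. The polynomial $Pq$ also belongs to $\mathbb C^\ell$. By (4.2), for $0\le j\le|I|-\ell$,
$$(H^T(Pq))_j=((Pq)\star x)_j=((Qq)\star u)_j.$$
As $\max|Qq|\le\sqrt\ell$, we get $\|H^T(Pq)\|\le N^{23/2}$. Next,
$$h_\omega-Pq=(1-P/Q)h_\omega+(P/Q)(h_\omega-Qq)$$
almost everywhere on the circle. The function $|h_\omega|^2$ is the Fejér kernel centered at $\omega$, and its mass at distance at least $100/\ell$ is at most $\pi/100$. Finally, $\mathrm{Id}-\Pi$ is dominated both by $\mathrm{Id}$ and by $N^{-24}HH^T$. These facts give
$$\begin{aligned}\sqrt{1-\varphi(\omega)}&\le\|h_\omega-Pq\|+N^{-12}\|H^T(Pq)\|\\&\le N^{-18}+\sqrt{\pi/100}+\tfrac14+N^{-1/2}<1/\sqrt2.\end{aligned}$$
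Since $2^{-k}\le N^{-20}$, at regular frequencies we conclude that
$$0\le1-\Phi\le2N^{-18},\qquad0\le1-\Gamma\psi\le2N^{-18}.\tag{4.6}$$

*Step 3: the exceptional arcs.* The large sieve inequality [11] states that $\sum_i|p(\omega_i)|^2\le2\ell\|p\|^2$ for $p\in\mathbb C^\ell$ and points $\omega_i$ separated by $2\pi/\ell$. The function $\ell(1-\gamma)$ is the sum of the squared moduli of $2n$ orthonormal polynomials. A separated subset of $\{1-\gamma>1/16\}$ therefore has at most $64n$ points.

Take a maximal such subset and add the boundary points of $G$. Remove the $C/\ell$-neighborhoods of all these points, which are covered by $Cn$ arcs of length $1/\ell$. For every remaining $\omega\in G$, all frequencies within $\pi/\ell$ of $\omega$ are regular.

For such an $\omega\in\Omega_I$, (4.5) gives
$$\hat e_\ell(\omega)=|I|^{-1/2}\sum_{\omega'\in\Omega_I}\hat\chi_\ell(\omega-\omega')\hat z(\omega').$$
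Apply Cauchy–Schwarz separately to the terms within $\pi/\ell$ of $\omega$ and to the others. By (4.6) the first part is at most $2N^{-18}\cdot2N^{13}$. By (4.1) the second is at most $2\cdot2^{-k}\cdot2N^{13}$. This proves (4.4).

*Step 4: approximation on the arcs.* Modulo $|I|$, the vector $e_\ell$ is supported in $|j|\le8k\ell$. Thus $\hat e_\ell$ is the restriction of a trigonometric polynomial of degree at most $8k\ell$, whose coefficients have absolute sum at most $2N^{13}$. On an arc of length $1/\ell$, its Taylor polynomial of degree $24k$ about the midpoint has error at most
$$2N^{13}\frac{(4k)^{24k+1}}{(24k+1)!}\le N^{-4}.$$
Use these polynomials on the exceptional arcs and zero elsewhere. The last term of (4.3) is supported in $|j|\le4k$, and is approximated in the same way on $O(1)$ arcs. Adding the $O(\log N)$ approximations gives $s$. □

We also need to approximate the multiplier, with a small relative error.

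**Lemma 4.3.** *Let $a,d$ have degree at most $n$, where $n\ge1$, and put $G'=\{|d|/N<|a|<2|d|\}$. On $\Omega_I\cap(0,\pi)$ there is a piecewise polynomial $\kappa^\circ$, with at most $Cn\log N$ pieces and degree at most $24k$, which vanishes off $G'$ and satisfies $|\kappa^\circ-a/d|\le N^{-3}|a/d|$ on $G'$.*

*Proof.* We may assume that $ad\not\equiv0$. Let $\zeta_i$ be its complex zeros, with multiplicity, and put
$$B(\omega)=1+\sum_i|e^{\mathrm i\omega}-\zeta_i|^{-1}.$$
Give each frequency the weight $\min(1,2\pi B(\omega)/|I|)$. Each zero contributes at most a harmonic sum, so the total weight is $O(n\log N)$. Divide the frequencies greedily into $O(n\log N)$ consecutive blocks, each a single point or of weight at most $1/20$. Single points present no difficulty.

For any other block, let $\Lambda$ be $2\pi/|I|$ times its cardinality, and let $\omega_0$ be a point of least weight. Then $\Lambda B(\omega_0)\le1/20$. For complex $\omega$ with $|\omega-\omega_0|\le2\Lambda$ it follows that
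$$\sum_i\frac{|e^{\mathrm i\omega}-e^{\mathrm i\omega_0}|}{|e^{\mathrm i\omega_0}-\zeta_i|}\le\frac15.$$
On this disc $a/d$ is analytic, and its modulus is within a factor two of its modulus at $\omega_0$. By Cauchy's estimate, its Taylor polynomial of degree $24k$ has relative error at most $4\cdot2^{-24k}$ on the block. Finally, cut the blocks at the $O(n)$ boundary points of $G'$, and use zero off $G'$. □

## 5. The main result

**Theorem 5.1.** *Let the sample times be equally spaced, and let the noise be white and Gaussian with known variance $\sigma^2$.*

(i) *There is an estimator $f^{\rm opt}$, depending only on $Y$ and $\sigma$, such that for all $f\in\mathbb R^N$ and $1\le n\le N$,*
$$\mathbb E\|f^{\rm opt}-f\|^2\le R_n(f)+C\sigma^2n\log(eN/n).$$

(ii) *There is a randomized estimator $f^{\rm pol}$, using only $Y$ and $\sigma$, such that for all $f\in\mathbb R^N$ and $n\ge1$,*
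$$\mathbb E\|f^{\rm pol}-f\|^2\le R_n(f)+C\sigma^2n\log^2(eN).$$
*It draws $N$ Gaussian variables, and its expected number of real arithmetic operations is polynomial in $N$, uniformly in the data.*

(iii) *For $2\le n\le c_0N$, every estimator $\tilde f$ satisfies*
$$\sup_f\big(\mathbb E\|\tilde f-f\|^2-R_n(f)\big)\ge c_2\sigma^2n\log(eN/n).$$
*This remains true if $R_n(f)$ is replaced by the infimum of the risks of generalized splines with one piece and dimension at most $n$.*

*Proof.* For (i), apply the procedure of Lemma 3.1 to the rational rules, with the penalty of Lemma 3.2. Given $S$ of order at most $n$, take as $\theta^\circ$ the rule of Lemma 2.2, and take expectations.

We turn to (ii).

*The estimator.* Draw an independent standard Gaussian vector $\epsilon'$, and split the data in the usual way:
$$X=Y+\sqrt N\,\epsilon',\qquad Y'=Y-\epsilon'/\sqrt N.$$
These vectors are independent. Their noise variances are $N+1$ and $1+1/N$. For each interval $I$ put $o_I=X_I-\rho(X_I)$, where $X_I$ is the restriction of $X$.

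A *layout* is a partition of the time indices into intervals $I$, together with a partition of each $\Omega_I\cap(0,\pi)$ into intervals. Its size is the total number of time and frequency intervals. Its rules are given on $I$ by
$$\widehat{\theta(v)}=\hat v-\kappa(\hat v-\hat o_I)+r.\tag{5.1}$$
On each frequency interval, $\kappa$ and $r$ are complex polynomials in $\omega$ of degree at most $48k$, with $|\kappa|\le3$ at the Fourier frequencies. They are extended by conjugate symmetry and vanish at $0$ and $\pi$. The penalty is $C_4\log N$ times the size. We obtain $f^{\rm pol}$ by applying Lemma 3.1 to this family and to $Y'$, after rescaling the noise to unit variance.

*The noise.* Condition on $X$, and fix a reference rule, which may depend on $X$. There are at most $(2N)^j$ layouts of size $j$. For each of them the pairs $(M,e)$ span a space of dimension at most $4(48k+1)j+1$. Apply Lemma 3.3 with $x=j\log(4N)+x_0$, and sum over the layouts. For large $C_4$ we get $\sup(F-\operatorname{pen})\le Cx_0$ with probability at least $1-\exp(-x_0)$. Consequently, for every rule $\theta^\circ$ of size $j$,
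$$\mathbb E\big(\|f^{\rm pol}-f\|^2\mid X\big)\le\mathbb E\big(\|\theta^\circ(Y')-f\|^2\mid X\big)+Cj\log N.\tag{5.2}$$

*The reference rule.* Let $S$ have order at most $n$. We may assume $R(S,f)\le N$, since the identity has order one and risk $N$. Then $g=f-S(f)$ has norm at most $\sqrt N$. Put $\zeta=X-f$. The event $\|\zeta\|>N^2$ has probability at most $2N^{-2}$. On it we use the identity in (5.2), which contributes $O(1)$ to the risk. From now on let $\|\zeta\|\le N^2$.

On each interval $I$ of $S$, take $a,d,p$ from Lemma 2.2 and define
$$P=|a|^2,\qquad Q=|a|^2+N^{-20}|d|^2,\qquad\hat u=\frac{P\hat\zeta+\bar ad\hat g}{Q},$$
with $\hat u=0$ where $Q=0$. The vector $u$ is real. Since $|ad|\le N^{10}Q/2$, it has norm at most $N^{11}$. By (2.2),
$$P\hat X-Q\hat u=\bar ap.$$
The right side involves only $e^{\mathrm ij\omega}$ with $1-n_I\le j\le n_I$, because the polynomial $p$ constructed in Lemma 2.2 has no constant term. Its inverse transform therefore vanishes on $I[n_I]$. Thus Theorem 4.2 applies to $X_I$, with $n_I$ in place of $n$ and $G=\{|a|>|d|/N\}$. Let $s$ be the resulting piecewise polynomial.

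On $G$ we have $\hat u=(P/Q)(\hat\zeta+d\hat g/a)$, and hence
$$|\hat u-\hat\zeta-d\hat g/a|\le N^{-18}(N^2+N^{3/2}).$$
Since $f_I-o_I=\rho(X_I)-\zeta_I$, it follows that
$$|\hat f-\hat o_I-s-d\hat g/a|\le2N^{-3}\quad\text{on }G\cap\Omega_I\cap(0,\pi).\tag{5.3}$$

Take $\kappa^\circ$ from Lemma 4.3, and put $r^\circ=\kappa^\circ s$. This defines a rule $\theta^\circ$ of the form (5.1), of size at most $Cn\log N$. Its bias vanishes off $G'$ and at $0,\pi$. At the other frequencies, (5.3) bounds the modulus of the bias by $(1+N^{-3})|\hat g|+6N^{-3}$. The squared bias is therefore at most $\|g\|^2+C$.

Let $\kappa$ be the multiplier (2.1) belonging to $S$. Except at $0$ and $\pi$ we have $|\kappa^\circ-\kappa|\le1/N$. The variance of $\theta^\circ(Y')$ is thus
$$(1+1/N)\sum_I\sum_\omega|1-\kappa^\circ|^2\le\sum_I\sum_\omega|1-\kappa|^2+Cn.$$
By (2.3), the conditional risk of $\theta^\circ$ is at most $R(S,f)+Cn$. Inserting this in (5.2) gives the risk bound in (ii).

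*The computation.* The vectors $o_I$ require $O(N^2\log N)$ matrix inversions, together with convolutions. In each step of Lemma 3.1 we must minimize $U_\nu$ to within one. By Parseval's identity, $U_\nu$ is a sum of contributions of the intervals of the layout. There are $O(N^4)$ pairs consisting of a time interval and one of its frequency intervals. For each pair the contribution is a convex quadratic function of $(\kappa,r)$, since $\|z-Y'\|^2-\frac12\|z-f_\nu\|^2$ is convex in $z$.

Eliminate $r$ by least squares. In orthonormal coordinates, the remaining constraint set $\{|\kappa|\le3\}$ lies between the balls of radii $3$ and $3\sqrt N$. By Lemma 4.1 and the proof of Lemma 3.1, the coefficients are bounded by a polynomial in $N$ and $\|\epsilon'\|$. The ellipsoid method therefore reaches accuracy $1/N$ in a number of operations polynomial in $N$ and $\log(2+\|\epsilon'\|)$. Dynamic programming, first over frequency and then over time, finds the best layout to within one. There are $O(N^2)$ steps, which completes (ii).

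For (iii), put $q=\lfloor n/2\rfloor$. Let $f$ range over the linear combinations of any $q$ of the $N_+=\lceil N/2\rceil-1$ orthogonal vectors $(\cos j\omega)_j$, where $\omega$ is a Fourier frequency in $(0,\pi)$. The minimax risk for $q$-sparse vectors in $\mathbb R^{N_+}$, observed in standard Gaussian noise, is at least $c_3q\log(eN_+/q)$ [4].

Each such $f$ is a free output of a bank of $q$ oscillators. Orthogonal projection on the free outputs has order at most $2q$ and risk $2q$. It is also the spline of this system when $b=0$ and $x(0)$ is free. The supremum in (iii) is therefore at least $c_3q\log(eN_+/q)-2q$. This gives the assertion when $c_0$ is small enough. □

**Remark 5.2.** Some condition on the sample times is necessary. If the $t_j$ are linearly independent over the rationals, Kronecker's theorem shows that the vectors $(\alpha\cos\omega t_j)_j$ are dense in $\mathbb R^N$. The infimum of the risks of splines of dimension two is then at most $2\sigma^2$ for every $f$, whereas the minimax risk over $\mathbb R^N$ is $N\sigma^2$.

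**Remark 5.3.** We have not shown that the remainder in (i) can be attained in polynomial time. Nor have we tried to optimize the running time or the powers of $N$ in the construction.

## 6. Examples

Consider first the cubic and exponential splines used in the experiments of [7]. Both have dimension two. For every curve, the mean square error $N^{-1}\mathbb E\|f^{\rm pol}-f\|^2$ exceeds that of the better one, with its best $\lambda$, by at most $C\sigma^2\log^2(eN)/N$. The same estimator and the same bound serve for every other system of dimension two. With a fixed number of freely placed switches the remainder is still $O(\sigma^2\log^2N/N)$.

Next, let $f$ be the output of $\mathrm dx=Ax\,\mathrm dt+b\,\mathrm dW$. Here $W$ is a Brownian motion, the initial state is Gaussian, and the two are independent of each other and of $\epsilon$. The conditional mean of $f$ is given by the Kalman smoother. By the classical correspondence between splines and Gaussian conditional means (see [19]), it is a generalized spline with $\lambda=\sigma^2/N$. Averaging (1.4) over $f$ gives
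$$\mathbb E\|f^{\rm pol}-f\|^2\le\mathbb E\|\mathbb E(f\mid Y)-f\|^2+C\sigma^2m\log^2(eN).$$
The estimator uses neither $(A,b,c)$, the initial law nor $m$, and the system may be unstable.

Our last example concerns worst case risk. Fix a system (1.1) and $E>0$. Let $\mathcal F$ be the set of its sampled outputs with $\int_0^T|u|^2\,\mathrm dt\le E$ and arbitrary $x(0)$. Let $R_{\rm lin}(\mathcal F)$ be the least worst case risk on $\mathcal F$ of a linear estimator designed with knowledge of the system and of $E$. This is Pinsker's bound [15].

**Corollary 6.1.** *Under the assumptions of Theorem 5.1, for every system of dimension $m$ and every $E>0$,*
$$\sup_{f\in\mathcal F}\mathbb E\|f^{\rm pol}-f\|^2\le R_{\rm lin}(\mathcal F)+C\sigma^2m\log^4(eN).$$

*Proof.* In a suitable orthonormal basis, $\mathcal F=\{\sum f_j^2/\gamma_j\le E\}$ with $\gamma_j\in[0,\infty]$. The infinite values correspond to the free outputs, and $\gamma_j=0$ forces $f_j=0$. Pinsker's formula for the linear minimax risk is
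$$R_{\rm lin}(\mathcal F)=\inf_{\alpha>0}\Big(\alpha^2E+\sum_j(1-\alpha/\sqrt{\gamma_j})_+^2\Big).\tag{6.1}$$
Since the infimum is at most $N$, we need only consider $\alpha^2E\le2N$. Let $S$ be the spline with free initial state and $\lambda=\alpha^2/N$. It is diagonal in this basis, with entries $s_j=\gamma_j/(\gamma_j+\alpha^2)$. We have $\min(1,\alpha/\sqrt{\gamma_j})=h(s_j)$, where
$$h(s)=\sqrt{1-s}\,\Big(\frac{1+|2s-1|}2\Big)^{-1/2}.$$

Newman's theorem [13] gives even rational functions of degree $O(q)$ within $3\exp(-\sqrt q)$ of $|x|$ on $[-1,1]$, and hence the same rate for $\sqrt x$ on $[0,1]$. The second factor of $h$ is within $N^{-3}$ of a polynomial in $x=|2s-1|$ of degree $O(\log N)$, with coefficients of size $N^{O(1)}$. Write this polynomial as $p_0(x^2)+xp_1(x^2)$, and apply Newman's theorem to the single factor $x$. We obtain a rational function $h_1$ of degree $O(\log^2N)$ with $|h_1-h|\le N^{-2}$ on $[0,1]$. Put
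$$h_2(s)=h_1(s)\,\frac{1-s}{1-s+N^{-2}}.$$
Since $\sqrt{1-s}\le h\le\sqrt{2(1-s)}$, we have $|h_2|\le(1+1/N)h$ and $|h_2-h|\le2/N$. The worst case risk of $W=\mathrm{Id}-h_2(S)$ therefore exceeds the bracket in (6.1) by at most $C$.

It remains to bound the order of $W$. Write $1-h_2=P_1/P_2$, where the degrees are at most $q=O(\log^2N)$ and $P_2$ has no zero in $[0,1]$. Take $a,d$ from Lemma 2.1, and put $\mu=1-a/d$. Iterating (1.2) and using $P_2(S)W=P_1(S)$, we find
$$\big(d^qP_2(\mu)\big)\star Wv=\big(d^qP_1(\mu)\big)\star v\qquad\text{for }0\le j<N-2mq.$$
Both factors are polynomials of degree at most $2mq$. The first is nonzero, since $\mu$ vanishes at infinity and $P_2(0)\ne0$. Thus $W$ has order $O(m\log^2N)$, and Theorem 5.1(ii) applies. □

## References

[1] P.C. Bellec, Optimal Bounds for Aggregation of Affine Estimators. *Ann. Statist.* **46** (2018) 30-59.

[2] P.C. Bellec and D. Yang, The Cost-Free Nature of Optimally Tuning Tikhonov Regularizers and Other Ordered Smoothers. arXiv:1905.12517.

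[3] R. Beran and L. Dümbgen, Modulation of Estimators and Confidence Sets. *Ann. Statist.* **26** (1998) 1826-1856.

[4] L. Birgé and P. Massart, Gaussian Model Selection. *J. Eur. Math. Soc.* **3** (2001) 203-268.

[5] J. Capon, High-Resolution Frequency-Wavenumber Spectrum Analysis. *Proc. IEEE* **57** (1969) 1408-1418.

[6] D. Dai, P. Rigollet and T. Zhang, Deviation Optimal Learning Using Greedy Q-Aggregation. *Ann. Statist.* **40** (2012) 1878-1905.

[7] M. Egerstedt and C. Martin, Statistical Estimates for Generalized Splines. *ESAIM: COCV* **9** (2003) 553-562.

[8] A. Goldenshluger and A. Nemirovski, Adaptive De-Noising of Signals Satisfying Differential Inequalities. *IEEE Trans. Inform. Theory* **43** (1997) 872-889.

[9] Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovskii, Adaptive Denoising of Signals with Local Shift-Invariant Structure. arXiv:1806.04028.

[10] A. Juditsky and A. Nemirovski, Nonparametric Denoising of Signals with Unknown Local Structure, I: Oracle Inequalities. *Appl. Comput. Harmon. Anal.* **27** (2009) 157-179.

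[11] H.L. Montgomery and R.C. Vaughan, The Large Sieve. *Mathematika* **20** (1973) 119-134.

[12] T. Moon and T. Weissman, Universal FIR MMSE Filtering. *IEEE Trans. Signal Process.* **57** (2009) 1068-1083.

[13] D.J. Newman, Rational Approximation to $|x|$. *Michigan Math. J.* **11** (1964) 11-14.

[14] D.M. Ostrovskii, Near-Optimal and Tractable Estimation under Shift-Invariance. arXiv:2411.03383.

[15] M.S. Pinsker, Optimal Filtering of Square-Integrable Signals in Gaussian Noise. *Problems Inform. Transmission* **16** (1980) 120-133.

[16] R. Pollack and M.-F. Roy, On the Number of Cells Defined by a Set of Polynomials. *C. R. Acad. Sci. Paris Sér. I Math.* **316** (1993) 573-577.

[17] S. Sun, M. Egerstedt and C. Martin, Control Theoretic Smoothing Splines. *IEEE Trans. Automat. Control* **45** (2000) 2271-2279.

[18] A. Tsiamis and G. Pappas, Online Learning of the Kalman Filter with Logarithmic Regret. arXiv:2002.05141.

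[19] G. Wahba, *Spline Models for Observational Data*. SIAM, Philadelphia (1990).

[20] H.E. Warren, Lower Bounds for Approximation by Nonlinear Manifolds. *Trans. Amer. Math. Soc.* **133** (1968) 167-178.
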